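\documentclass{article}
\usepackage{fullpage,amsmath,amsfonts,amsthm}

\newcommand{\CK}{{\mathcal K}}
\newcommand{\mex}{{\rm mex}}
\newcommand{\nim}{{\rm nim}}
\newcommand{\mw}{{\rm mw}}
\newcommand{\nd}{{\rm nd}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On Counting K-Sets for Node Kayles by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Node Kayles, two players take turns deleting a vertex of a graph together with its neighbors, and whoever empties the graph wins.
Kobayashi showed that the winner on an $n$-vertex graph can be found in $3^{\tau}n^{O(1)}$ time and in $1.6031^{\mw}n^{O(1)}$ time, where $\tau$ is the vertex cover number and $\mw$ is the modular-width.
The second result rests on a bound of Bodlaender, Kratsch, and Timmer on the number of connected positions, called K-sets, which was obtained by a computer-generated case analysis.
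We give a short proof that does not use this bound.
With one branching rule and a pairing argument on paths, we show that there are at most $n\cdot 1.6^n$ K-sets, and we deduce that there are $O(1.6^{\mw}n)$ of them.
\end{abstract}

%=====================================================
\section{Introduction}\label{sec:intro}
{\em Node Kayles} is played by two players on an undirected graph.
A move deletes a vertex and all its neighbors, and the player who faces the empty graph loses.
We write {\sc Node Kayles} for the problem of deciding who wins under optimal play.
Schaefer~\cite{Sch78} proved that it is PSPACE-complete.

Bodlaender and Kratsch~\cite{BK02} used nimbers to solve the problem in polynomial time on graphs of bounded asteroidal number.
For a general $n$-vertex graph $G$, Bodlaender, Kratsch, and Timmer~\cite{BKT15} gave an algorithm running in $\kappa(G)n^{O(1)}$ time, where $\kappa(G)$ counts the connected positions of the game, called {\em K-sets}.
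They proved $\kappa(G)=O(1.6052^n)$ by a branching argument, and reached $O(1.6031^n)$ through a computer-generated case analysis.
They also proved $\kappa(T)\le n\cdot3^{n/3}$ for trees $T$.
Hanaka et al.~\cite{HKOY22} later lowered the running time on trees to $2^{n/2}n^{O(1)}$ by identifying isomorphic positions.

Kobayashi~\cite{Kob20} showed that {\sc Node Kayles} is fixed-parameter tractable with respect to the vertex cover number $\tau(G)$ and with respect to the modular-width $\mw(G)$.
Following the treatment of minimal separators by Fomin et al.~\cite{FLMT18}, he proved
\[
\kappa(G)\le 3^{\tau(G)}-2^{\tau(G)}+n-\tau(G)
\qquad\text{and}\qquad
\kappa(G)=O(1.6031^{\mw(G)}n^{1+\varepsilon})
\]
for every $\varepsilon>0$.
The first bound has a short direct proof.
The second has three ingredients: the computer-assisted bound of~\cite{BKT15}, a lemma on K-sets and modules, and a convexity estimate for solving a recurrence.
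Nearly all of the difficulty lies in the first ingredient.

In this paper, we prove from first principles that every graph satisfies
\[
\kappa(G)\le n\cdot 1.6^n
\qquad\text{and}\qquad
\kappa(G)\le n+2(n-1)\,1.6^{\mw(G)}.
\]
These bounds are slightly stronger than the earlier ones, but our main point is that they are easier to prove.
The computer-generated analysis is replaced by one branching rule and a table with four rows, and all the arithmetic can be done by hand.
The convexity estimate is not needed, because the recurrence telescopes.

The branching scheme, in which vertices that may no longer be chosen receive a smaller weight, is that of~\cite{BKT15}.
So is the idea of finishing with the better of two direct counts.
The new step is to stop branching while the choosable vertices still form paths and cycles, and to handle all of them at once by pairing up the ways of playing on a path (Lemma~\ref{lem:paths}).
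Lemma~\ref{lem:module} on modules is due to Kobayashi, and we give it a shorter proof.
For completeness we also prove his vertex cover bound and his kernel for neighborhood diversity; there we only condense his arguments and correct a parity slip.

%=====================================================
\section{Preliminaries}\label{sec:preli}
Throughout, $G=(V,E)$ is a simple undirected graph with $n\ge1$ vertices.
For $X\subseteq V$, the set $N_G[X]$ consists of $X$ and all vertices with a neighbor in $X$.
We write $N[X]$ when the graph is $G$, and $N[v]$ for $N[\{v\}]$.
The subgraph induced by $X$ is $G[X]$, and $G-X=G[V\setminus X]$.
We call $X$ {\em connected} if $G[X]$ is non-empty and connected.

\subsection{Sprague-Grundy Theory}
The {\em nimber} of a graph is defined by $\nim(G)=\mex\{\nim(G-N[v]):v\in V\}$, where $\mex\,S$ is the least non-negative integer outside $S$; the empty graph has nimber $0$.
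The following classical fact serves only to pass from counting to algorithms.

\begin{theorem}[Sprague-Grundy, see \cite{Con01}]\label{thm:sg}
The first player wins on $G$ if and only if $\nim(G)>0$.
The nimber of a disjoint union of graphs is the bitwise exclusive or of their nimbers.
\end{theorem}

\subsection{K-sets}
\begin{definition}[\cite{BKT15}]
A {\em K-set} of $G$ is a connected set of the form $V\setminus N[X]$, where $X\subseteq V$ is independent.
The number of K-sets is denoted by $\kappa(G)$.
\end{definition}

\begin{lemma}[\cite{BKT15}]\label{lem:dp}
{\sc Node Kayles} can be solved in $\kappa(G)n^{O(1)}$ time.
\end{lemma}
\begin{proof}
Evaluate $\nim(G)$ recursively, splitting each position into its components by Theorem~\ref{thm:sg} and storing the nimber of each component once it is known.
Every component that arises is a component of $G-N[X]$ for some independent set $X$.
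Adding to $X$ a maximal independent set of the other components shows that it is a K-set.
Each K-set is evaluated at most once, with polynomial overhead.
\end{proof}

%=====================================================
\section{Number of Vertices and K-Sets}\label{sec:general}
For disjoint $A,B\subseteq V$, let $\CK(A,B)$ be the family of connected sets $W$ that meet $B$ and have the form
\[
W=(A\cup B)\setminus N[X]\qquad\text{for some independent set } X\subseteq A.
\]
Thus the vertices of $A$ may still be chosen, while those of $B$ are present but may not be chosen.
We call $X$ a {\em witness} of $W$.
We fix the constants
\[
a=1.6,\qquad b=1.295,\qquad c=1.545,
\]
and note that $bc>2$.
Our aim is the inequality $|\CK(A,B)|\le a^{|A|}b^{|B|}$.

Call a vertex of $A$ {\em heavy} if it has at least three neighbors in $A\cup B$, at least two of which are in $A$.
We will branch on heavy vertices, so we first treat the case in which there are none.

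\begin{lemma}\label{lem:paths}
If no vertex of $A$ is heavy, then $|\CK(A,B)|\le a^{|A|}b^{|B|}$.
\end{lemma}
\begin{proof}
The components of $G[A]$ are cycles and paths (possibly single vertices), and only the ends of the paths can have neighbors in $B$.
Fix a witness $X$ for each $W\in\CK(A,B)$.
Since $W$ is connected and meets $B$, it avoids the cycles.

Let $P=v_1v_2\cdots v_\ell$ be one of the paths.
Call an end of $P$ {\em anchored} if it has a neighbor in $W\cap B$.
By the connectivity of $W$, and because no edge joins $X$ to $W$,
\begin{equation}\label{eq:anchor}
\text{every component of $G[W\cap P]$ contains an anchored end, and no anchored end is in $X$.}
\end{equation}
The {\em pattern} on $P$ is the set consisting of the first and the last vertex of $X\cap P$.
It is empty, a single vertex, or two non-adjacent vertices, so there are $1+\ell+\binom{\ell-1}{2}=\binom{\ell}{2}+2$ possible patterns.
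If the pattern is empty, then $W\cap P=P$.
If it is $\{v_i,v_j\}$ with $i\le j$, then (\ref{eq:anchor}) excludes the vertices between $v_i$ and $v_j$, and so
\[
W\cap P=\{v_h: h\le i-2\ \text{ or }\ h\ge j+2\}.
\]
The patterns also show which ends are in $X$, and hence together they determine $W\cap B$.
Therefore {\em the patterns on all the paths determine $W$}.

We now group the patterns on $P$ into {\em classes} of size one or two, in such a way that {\em the class and $W\cap B$ determine $W\cap P$}.
For $\ell=2$ we pair $\{v_1\}$ with $\{v_2\}$, as both give $W\cap P=\emptyset$.
For other $\ell$ we form the following disjoint pairs.
\begin{center}
\begin{tabular}{llll}
\hline
used for & first pattern & second pattern & of the two, the first occurs if and only if\\
\hline
$\ell\ne2$ & $\emptyset$ & $\{v_1,v_\ell\}$ & some end is anchored\\
$\ell\ge3$ & $\{v_1\}$ & $\{v_\ell\}$ & $v_\ell$ is anchored\\
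$\ell\ge4$ & $\{v_2\}$ & $\{v_2,v_\ell\}$ & $v_\ell$ is anchored\\
$\ell\ge4$ & $\{v_{\ell-1}\}$ & $\{v_1,v_{\ell-1}\}$ & $v_1$ is anchored\\
\hline
\end{tabular}
\end{center}
The last column follows from (\ref{eq:anchor}): under the first pattern, $W\cap P$ is non-empty and contains no ends but the named ones, while under the second, the named ends are in $X$.
Since $W\cap B$ shows which ends are anchored, it distinguishes the two patterns in each row.
Every remaining pattern forms a class by itself.

Select one class for each path, and suppose that $m$ of the selected classes are pairs.
A set $W$ whose patterns lie in these classes is determined by its patterns, and it is also determined by $W\cap B$.
So the number of such sets is at most
\[
2^{\min(m,|B|)}\le (bc)^{\min(m,|B|)}\le c^m\,b^{|B|}.
\]
Give weight $c$ to each pair and weight $1$ to each singleton class, and let $f(\ell)$ be the total weight of the classes on a path with $\ell$ vertices.
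Summing over all selections gives
\[
|\CK(A,B)|\le b^{|B|}\prod_P f(|P|).
\]
It remains to check that $f(\ell)\le a^\ell$. We have
\[
f(1)=c<a,\qquad f(2)=1+c=2.545<2.56=a^2,\qquad f(3)=1+2c=4.09<4.096=a^3.
\]
For $\ell\ge4$ there are four pairs, so $f(\ell)=\binom{\ell}{2}-6+4c=\binom{\ell}{2}+0.18$.
Thus $f(4)=6.18<a^4$ and $f(5)=10.18<a^5$, and for $\ell\ge5$ we have $f(\ell+1)=f(\ell)+\ell\le1.5f(\ell)$.
\end{proof}

\begin{theorem}\label{thm:general}
For every graph $G$ with $n$ vertices, $\kappa(G)\le n\cdot1.6^n$.
\end{theorem}
\begin{proof}
We show $|\CK(A,B)|\le a^{|A|}b^{|B|}$ by induction on $|A|$.
If there is no heavy vertex, in particular if $A=\emptyset$, this is Lemma~\ref{lem:paths}.
Otherwise let $v$ be heavy.
A witness either avoids $v$ or contains it, so
\[
\CK(A,B)\subseteq\CK(A\setminus\{v\},\,B\cup\{v\})\ \cup\ \CK(A\setminus N[v],\,B\setminus N[v]).
\]
The set $N[v]$ contains at least four vertices of $A\cup B$, at least three of them in $A$.
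As $a>b>1$, the induction hypothesis gives
\[
\frac{|\CK(A,B)|}{a^{|A|}b^{|B|}}\le\frac ba+\frac1{a^3b}<0.81+0.19=1.
\]
Finally, a K-set containing a vertex $r$ belongs to $\CK(V\setminus\{r\},\{r\})$.
Hence $\kappa(G)\le n\,a^{n-1}b\le n\,a^n$.
\end{proof}

%=====================================================
\section{Vertex Cover Number and K-Sets}\label{sec:vc}
Recall that $\tau(G)$ is the least size of a vertex set that meets every edge of $G$.

\begin{theorem}[\cite{Kob20}]\label{thm:vc}
For every graph $G$ with $n$ vertices, $\kappa(G)\le3^{\tau(G)}-2^{\tau(G)}+n-\tau(G)$.
\end{theorem}
\begin{proof}
Let $C$ be a minimum vertex cover.
A K-set disjoint from $C$ is a single vertex, so there are at most $n-\tau(G)$ of these.
Let $W=V\setminus N[X]$ be a K-set that meets $C$.
A vertex outside $C$ has all its neighbors in $C$.
As $W$ is connected, such a vertex lies in $W$ if and only if it has a neighbor in $W\cap C$ and none in $X\cap C$.
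So $W$ is determined by the disjoint sets $W\cap C\ne\emptyset$ and $X\cap C$, for which there are at most $3^{\tau(G)}-2^{\tau(G)}$ choices.
\end{proof}

%=====================================================
\section{Modular-Width and K-Sets}\label{sec:mw}
A {\em module} is a non-empty set $M\subseteq V$ such that each vertex outside $M$ is adjacent to all of $M$ or to none of it.
Two disjoint modules are joined by all possible edges or by none.
The {\em quotient} of a partition of $V$ into modules $V_1,\ldots,V_t$ is the graph on $\{1,\ldots,t\}$ in which distinct $i$ and $j$ are adjacent when $V_i$ and $V_j$ are joined.

\begin{definition}
The {\em modular-width} $\mw(G)$ is the least $k\ge1$ such that either $n=1$, or $V$ has a partition into $t$ modules, $2\le t\le k$, each inducing a graph of modular-width at most $k$.
\end{definition}

Some authors allow disjoint unions and joins at no cost.
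This does not change $\max(\mw(G),2)$, so it affects our bounds only by a constant factor.

\begin{lemma}[\cite{Kob20}]\label{lem:module}
If $H$ is the quotient of a partition of $V$ into modules $V_1,\ldots,V_t$, then
$\kappa(G)\le\kappa(H)+\sum_{i=1}^t\kappa(G[V_i])$.
\end{lemma}
\begin{proof}
Let $W=V\setminus N[X]$ be a K-set, with $X$ independent.
If $V_i$ meets $W$, then no vertex of $X\setminus V_i$ has a neighbor in $V_i$, for it would have one in $W$.
Hence
\begin{equation}\label{eq:module}
W\cap V_i=V_i\setminus N[X\cap V_i]\qquad\text{whenever $V_i$ meets $W$.}
\end{equation}
In particular, if $W\subseteq V_i$, then $W$ is a K-set of $G[V_i]$.

Suppose that $W$ meets several modules.
By connectivity, each such module $V_i$ is completely adjacent to some vertex of $W\setminus V_i$.
So $X\cap V_i=\emptyset$, and (\ref{eq:module}) gives $V_i\subseteq W$.
Thus $W$ is determined by the set $I=\{i:V_i\subseteq W\}$, which is connected in $H$.
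The set $J=\{j:V_j\cap X\ne\emptyset\}$ is independent in $H$, and $V_i$ avoids $N[X]$ exactly when $i\notin N_H[J]$.
Therefore $I=\{1,\ldots,t\}\setminus N_H[J]$ is a K-set of $H$.
\end{proof}

\begin{theorem}\label{thm:mw}
For every graph $G$ with $n$ vertices, $\kappa(G)\le n+2(n-1)\,1.6^{\mw(G)}$.
\end{theorem}
\begin{proof}
We use induction on $n$; the case $n=1$ is clear.
For $n\ge2$, put $L=2\cdot1.6^{\mw(G)}$ and take modules $V_1,\ldots,V_t$ as in the definition of $\mw(G)$, with quotient $H$.
Since $2\le t\le\mw(G)$, Theorem~\ref{thm:general} gives $\kappa(H)\le t\cdot1.6^t\le(t-1)L$.
By Lemma~\ref{lem:module} and the induction hypothesis,
\[
\kappa(G)\le(t-1)L+\sum_{i=1}^t\bigl(|V_i|+(|V_i|-1)L\bigr)=n+(n-1)L.\qedhere
\]
\end{proof}

Lemma~\ref{lem:dp} turns Theorems~\ref{thm:vc} and~\ref{thm:mw} into running times.

\begin{corollary}
{\sc Node Kayles} can be solved in $3^{\tau(G)}n^{O(1)}$ time and in $1.6^{\mw(G)}n^{O(1)}$ time.
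\end{corollary}

The same induction removes the factor $n^\varepsilon$ from Kobayashi's bound for trees.
For this side remark only, we quote from~\cite{BKT15} that a tree on $t$ vertices has at most $t\cdot3^{t/3}$ K-sets.
The bound extends to forests by summing over components.
A quotient of a forest is isomorphic to an induced subgraph, so it is again a forest.
Taking $L=2\cdot3^{\mw(G)/3}$ above, we get $\kappa(G)\le n+2(n-1)\,3^{\mw(G)/3}$ for every forest $G$.

%=====================================================
\section{Polynomial Kernel with Neighborhood Diversity}\label{sec:nd}
The {\em neighborhood diversity} $\nd(G)$ is the least number of parts in a partition of $V$ into modules that are cliques or independent sets.
In~\cite[Lemma~13]{Kob20}, a large independent module is reduced to exactly two vertices.
Its parity has to be preserved, as the edgeless graph on three vertices shows, but this does not affect the size of the kernel.

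\begin{lemma}\label{lem:twins}
Let $D$ consist of one vertex of a clique module $M$, or of two vertices of an independent module $M$.
If $D\ne M$, then $\nim(G)=\nim(G-D)$.
\end{lemma}
\begin{proof}
We use induction on $n$.
All moves in $M$ lead to isomorphic graphs, so the moves in $D$ can be ignored in computing $\nim(G)$.
It therefore suffices to show, for each $v\notin D$, that $G_v=G-N[v]$ and $G_v-D$ have the same nimber.
If $v$ is adjacent to the vertices of $D$, the two graphs coincide.
If $v\in M$ and $M$ is independent, they differ by two isolated vertices, whose nimbers cancel by Theorem~\ref{thm:sg}.
Otherwise $M$ is still a module of $G_v$, and the induction hypothesis applies.
\end{proof}

An optimal partition can be found in polynomial time by grouping twins~\cite{Lam12}.
Applying Lemma~\ref{lem:twins} to its parts as long as possible leaves a graph with the same nimber and at most $2\cdot\nd(G)$ vertices.

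%=====================================================
\section{Concluding Remarks}\label{sec:concl}
We have proved by hand that $\kappa(G)\le n\cdot1.6^n$ and $\kappa(G)=O(1.6^{\mw(G)}n)$.
The constants $a$, $b$, and $c$ were chosen for easy verification and are not optimized.
There are trees with $\Omega(3^{n/3})$ K-sets~\cite{BKT15}, so in both bounds the best possible base lies between $3^{1/3}\approx1.4422$ and $1.6$.
We leave its value open.

\end{document}
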